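\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{assumption}{Assumption A}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Px}{P_{\mathtt{x}}}
\newcommand{\ov}{\mathsf{ov}}
\newcommand{\reg}{\mathsf{reg}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf An Exact Posterior and Finite Size Corrections for Efficient Algorithms in the Spiked Wigner Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inference of a rank-one spike in a Wigner matrix by computationally bounded algorithms. In the hard phase, such algorithms are conjectured to be stuck at a metastable solution $q$ of the replica-symmetric equation. The conjecture concerns only the leading order of the error. We prove that it determines the limits of efficient inference to every polynomial order. Consider a class of algorithms closed under quasi-polynomial reductions, and suppose that its best overlap is $q$ to leading order. First, one fixed algorithm generates any polylogarithmic number of coordinates of the spike so accurately that no test in the class, given the data, tells them from the true coordinates with inverse-polynomial advantage. Second, the least total squared error in the class is $N(\E x^2-q)-\omega+o(1)$, with an explicit constant $\omega$. Saving a further additive constant in this error is therefore as hard as saving a constant fraction of it. Where message passing is Bayes-optimal, the results are unconditional and give the true posterior marginals. The proofs rest on a cavity step that contracts the regret of an estimator against all efficient competitors.
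\end{abstract}

\section{Introduction}

The statistical limits of the spiked Wigner model are known in detail. The replica-symmetric formula gives the mutual information and the minimal error to leading order (Barbier et al., 2016; Lelarge and Miolane, 2019). El Alaoui, Krzakala and Jordan (2017, 2020) found the next order, which is where the likelihood ratio and the optimal testing error become visible. Their argument starts from a crude statement, that the overlap is close to its limit, and sharpens it by the cavity method.

For many priors there is a \emph{hard phase} in which these limits seem to be out of reach. Approximate message passing (AMP) stops at a suboptimal fixed point, and it is conjectured that every efficient algorithm does the same (Lesieur et al., 2017). The finer theory then describes a posterior that nobody knows how to compute. The conjecture says nothing about lower order terms, and it leaves open whether more running time keeps buying small improvements.

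We show that the passage from crude to sharp information can be carried out within a class of algorithms. If the class cannot beat a stable fixed point by a constant, then it has a posterior of its own. This posterior is computable, it is exact as far as the class can tell, and its finite size corrections are given by cavity equations at the metastable point.

\subsection{Setup and summary of the results}

We observe
\begin{equation}\label{model}
Y_{ij}=\sqrt{\frac{\lambda}{N}}\,x_i^*x_j^*+W_{ij},\qquad 1\le i<j\le N .
\end{equation}
The $W_{ij}$ are independent standard Gaussians. The $x_i^*$ are i.i.d.\ from a prior $\Px$ supported in $[-B,B]$, where $B\ge1$. We write
\[
\theta=\sqrt\lambda,\qquad v=x^*/\sqrt N,\qquad \ov(w)=\ip{w}{v}^2/|w|^2,
\]
with $\ov(0)=0$. The norm $|\cdot|$ is the Euclidean or Frobenius norm.

An \emph{algorithm} is a sequence of randomized circuits over the reals, one for each $N$. The circuits may use arithmetic, comparisons, $\exp$, $\log$, constants, and samples from $\mathcal N(0,1)$ and $\Px$. The \emph{cost} is the circuit size. Fix a family of nondecreasing cost bounds that is closed under sums and under multiplication by quasi-polynomial factors $\exp((\log N)^{O(1)})$. An algorithm is \emph{efficient} if it obeys one of these bounds. The main examples are quasi-polynomial cost and cost $e^{o(N)}$. We also allow the class of all measurable maps.

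Our hypothesis is that the best efficient overlap is a given stable fixed point $q$, to leading order. Theorem~\ref{thm:sim} then constructs a sampler that efficient tests cannot distinguish from the posterior. Theorem~\ref{thm:fs} computes the least efficient squared error, a quantity of order $N$, up to $o(1)$.

\subsection{Background}

\paragraph{The replica-symmetric equation.}
For $Q\ge0$ and $h\in\R$, let $\eta_1,\eta_2,\eta_3$ be the first three cumulants of the probability measure proportional to $e^{ha-\lambda Qa^2/2}\,d\Px(a)$. Then $\partial_h\eta_1=\eta_2$ and $\partial_h\eta_2=\eta_3$. The covariance of $a$ and $a^2$ is $\eta_*=\eta_3+2\eta_1\eta_2$. When $h=\lambda Qa+\sqrt{\lambda Q}\,g$, with $a\sim\Px$ and $g$ standard Gaussian, this measure is the posterior of $a$. Under that law put $\Gamma(Q)=\E\eta_1^2$. One has (Guo et al., 2011)
\begin{equation}\label{Gamma}
\Gamma'=\lambda\E\eta_2^2,\qquad \Gamma''=\lambda^2\E[\eta_3^2-2\eta_2^3].
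\end{equation}
Let $q$ be a fixed point of $\Gamma$. Expectations that involve only the $\eta$'s will refer to the scalar channel with $Q=q$. Define
\[
\mu_1=\lambda\E\eta_2^2,\qquad \mu_2=\lambda\E[\eta_2^2-\eta_1^2\eta_2]\le\mu_1 .
\]
These are the eigenvalues of the cavity matrix of El Alaoui et al.\ (2017). We call $q$ \emph{stable} if $\mu_1<1$.

\paragraph{The hard phase.}
Suppose that the replica-symmetric potential has a unique maximizer $q^*(\lambda)$, as it does for all but countably many $\lambda$. Then every estimator satisfies $\limsup\E\,\ov\le q^*$ (Lelarge and Miolane, 2019). Let $q_0(\lambda)$ be the smallest fixed point of $\Gamma$. After $j$ iterations AMP has overlap $\Gamma^{\circ j}(0)$, and this increases to $q_0$ (see Montanari and Venkataramanan, 2021). If $q_0$ is stable and $q_0<q^*$, we are in a hard phase. This occurs with $q_0=0$ for sufficiently sparse Rademacher priors, and with $q_0>0$ for sufficiently sparse Bernoulli priors.

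\paragraph{Earlier work.}
The optimality of AMP among low-degree polynomials has been studied, to leading order, by Montanari and Wein (2022), Li (2026a) and Fu et al.\ (2026). Finer statements concern testing. Moitra and Wein (2023) derived the optimal efficient error curve below the spectral threshold from a strengthened low-degree conjecture. Nagda and Wein (2026) derived it from the hardness of strong detection. Their reduction, and the hardness amplification for planted clique of Hirahara and Shimizu (2024) and Nagda and Raghavendra (2025), are the closest precedents of this paper. They concern regimes where efficient algorithms learn almost nothing about the signal, whereas we also treat informative fixed points.

General simulation theorems produce, for each cost bound, a simulator that fools all tests below that bound (Trevisan et al., 2009; Jetchev and Pietrzak, 2014). The simulator there is more expensive than the tests. In Theorem~\ref{thm:sim} it is chosen first and fools all tests in the class. For sampling from the true posterior of spiked models, see Montanari and Wu (2023) and Li (2026b).

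We borrow the self-reduction of logarithmic depth from correlation decay algorithms (Weitz, 2006). The simulation of a side channel with an estimated drift comes from algorithmic stochastic localization (El Alaoui, Montanari and Sellke, 2022). Selection with held-out data follows Hopkins and Steurer (2017). The three-part decomposition of the overlap in Section~\ref{sec:fs} is the one used by Talagrand (2011).

\section{Main results}

\begin{assumption}
The number $q$ is a stable fixed point at $\lambda>0$, and either $q=0$ or $\Px$ is not symmetric about the origin. For every $\epsilon>0$ there are $\lambda_-<\lambda<\lambda_+$ such that
\begin{itemize}
\item[(i)] at $\lambda_-$, some efficient estimator has $\liminf\E\,\ov\ge q-\epsilon$;
\item[(ii)] at $\lambda_+$, every efficient estimator has $\limsup\E\,\ov\le q+\epsilon$.
\end{itemize}
\end{assumption}

If $q=q_0$ is stable, then AMP provides (i), the symmetry condition is automatic, and (ii) is the usual conjecture that AMP is optimal.

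\subsection{A posterior for efficient algorithms}

\begin{theorem}\label{thm:sim}
Under Assumption A, for every $\ell\ge1$ there is an algorithm $\Sim$ with the following property. For every efficient test $T$ with values in $[0,1]$, all large $N$, and every set $I$ of at most $(\log N)^\ell$ sites,
\[
\big|\E\,T(Y,x_I^*)-\E\,T(Y,\Sim(Y,I))\big|\le e^{-(\log N)^\ell}.
\]
The algorithm $\Sim$ performs quasi-polynomially many operations and calls to one estimator as in (i).
\end{theorem}

Consider any decision problem about $x_I^*$ with a bounded, efficiently computable loss and quasi-polynomially many actions. By the theorem, it can be solved by treating $\Sim$ as the posterior, and no efficient rule does better by any inverse power of $N$. If AMP is optimal to leading order among algorithms of cost $e^{o(N)}$, then one quasi-polynomial algorithm is optimal among them to all polynomial orders.

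Taking the class of all measurable maps gives an unconditional statement.

\begin{corollary}
Suppose that $q_0$ is stable and is the unique maximizer of the replica-symmetric potential. For every $\ell$, a quasi-polynomial algorithm samples the posterior law of any $(\log N)^\ell$ coordinates, with expected total variation error at most $e^{-(\log N)^\ell}$ for large $N$.
\end{corollary}
\begin{proof}
AMP gives (i). Uniqueness of the maximizer implies $q^*(\lambda')\to q_0$ as $\lambda'\downarrow\lambda$, which gives (ii).
\end{proof}

\subsection{Finite size corrections}

Define
\begin{equation}\label{abc}
\alpha=\frac{\E\eta_2^2}{1-\mu_1},\qquad
\beta=\frac{\E[\eta_1^2\eta_2]}{(1-\mu_1)(1-\mu_2)},\qquad
\gamma=\frac{\E\eta_1^4-q^2}{(1-\mu_1)^2}+\frac{4\lambda\beta\,\E[\eta_1^2\eta_2]}{1-\mu_1},
\end{equation}
and
\begin{equation}\label{omega}
\omega=\frac{\lambda^2\big(\alpha\,\E\eta_*^2+2\beta\,\E[\eta_3\eta_*-\eta_2^3-\eta_1^2\eta_2^2]+\gamma\,\E[\eta_3^2-2\eta_2^3]\big)}{2(1-\mu_1)}-\frac{\mu_1q}{(1-\mu_1)^2}.
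\end{equation}

\begin{theorem}\label{thm:fs}
Under Assumption A, with $x\sim\Px$, all efficient estimators $\widehat x$ and $\widehat M$ satisfy
\begin{align*}
\E|\widehat x-x^*|^2&\ge N(\E x^2-q)-\omega+o(1),\\
\frac1N\,\E|\widehat M-x^*x^{*\top}|^2&\ge N\big((\E x^2)^2-q^2\big)+\operatorname{Var}(x^2)-2q\omega-(\alpha+2\beta+\gamma)+o(1).
\end{align*}
Both bounds are attained by estimators that perform quasi-polynomially many operations and calls to one estimator as in (i).
\end{theorem}

The sum $\alpha+2\beta+\gamma$ equals the overlap variance $\Delta_{\mathsf{RS}}(\lambda;1)$ of El Alaoui et al.\ (2017), with $q$ in place of $q^*$. Their formula thus has an operational meaning on the metastable branch. For a centered prior of unit variance, with $\lambda<1$ and $q=0$, we get $\alpha=1/(1-\lambda)$, $\beta=\gamma=0$ and $\omega=\lambda^2(\E x^3)^2/(2(1-\lambda)^2)$.

The contrapositive of the theorem involves no conjecture.

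\begin{corollary}
Let $q=q_0$ be stable and let $\delta>0$. Suppose that an efficient estimator satisfies
\[
\E|\widehat x-x^*|^2\le N(\E x^2-q)-\omega-\delta
\]
for infinitely many $N$. Then there is $\epsilon>0$ such that, at every $\lambda'>\lambda$, some efficient estimator has $\limsup\E\,\ov\ge q+\epsilon$.
\end{corollary}

We do not prove (ii) in a hard phase, since that would be a circuit lower bound. Our reductions have quasi-polynomial cost, and we do not prove the corresponding statements for polynomial cost. Symmetric priors with $q>0$ are excluded, as they are in El Alaoui et al.\ (2017).

\section{Overlap bounds for efficient estimators}

Fix $\ell\ge1$ and put $\zeta=\exp(-(\log N)^{\ell+1})$. A quantity is \emph{negligible}, written $\negl$, if it is at most a fixed positive power of $\zeta$ for large $N$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. The letter $\Lambda$ denotes a fixed power of $N/\zeta$, which may change from line to line.

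The model $\M(n,\tau)$ consists of \eqref{model} on $n\le N$ sites and a \emph{side observation} $y=\tau v+\sqrt\tau g$ of strength $\tau$. The normalization is unchanged, so $v=x^*/\sqrt N\in\R^n$. Independent side observations are equivalent to their sum, because their law given the sum does not depend on $v$ and can be sampled. Throughout, $N-n$ and all strengths are at most polylogarithmic in $N$.

Our algorithms are nonuniform. A bound that holds for each efficient algorithm therefore holds uniformly over all algorithms below a given efficient cost, and over the models under consideration. The random coins of an algorithm are regarded as part of the data.

The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:amp}
Fix $\iota\in(0,1/2]$, and let $H\ge1$ be polylogarithmic. Suppose that an estimator for parameters $(N,\lambda)$ has $\ov\ge s$ with probability at least $e^{-H}$. Then there is an estimator for $(\lceil(1+\iota)N\rceil,(1+\iota)^4\lambda)$ that has $\ov\ge s/(1+\iota)-o(1)$ with probability $1-O(e^{-H})$. It makes $e^{O(H)}$ calls to the first, with polynomial overhead per call.
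\end{lemma}

Call an efficient estimator $c$ an \emph{$\epsilon$-center} if w.o.p.\ both $|c|^2$ and $\ip cv$ are within $\epsilon^2$ of $q$.

\begin{lemma}\label{lem:center}
Under Assumption A, the following hold for each small $\epsilon>0$.
\begin{itemize}
\item[(a)] Every efficient vector $w$ satisfies $\ov(w)\le q+\epsilon$ w.o.p.
\item[(b)] For some $\iota>0$, an $\epsilon$-center with $|c|^2=q$ can be computed from the submatrix on any given set of at least $(1-\iota)N$ sites. It is supported on that set.
\item[(c)] If $c$ is an $\epsilon$-center and $w$ is efficient, then $|\ip{w}{v-c}|\le3\epsilon|w|$ w.o.p. In particular, two $\epsilon$-centers are within distance $6\epsilon$ w.o.p.
\item[(d)] Projecting a bounded efficient estimator onto the ball of radius $3\epsilon$ about an $\epsilon$-center increases its mean squared error by at most $\negl$.
\end{itemize}
\end{lemma}
\begin{proof}
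(a) Replace $y$ by pure noise. By Cauchy--Schwarz, an event of probability $\zeta$ keeps probability at least $\zeta^2e^{-B^2\tau}$. If $\P(\ov(w)>q+\epsilon)\ge\zeta$ infinitely often, then Lemma~\ref{lem:amp} with small $\iota$ contradicts (ii).

(b) If $q=0$, take $c=0$. Otherwise fix a small $\epsilon'$. For small $\iota$, (i) and Lemma~\ref{lem:amp} give a unit vector $e$ with $\ip ev^2\ge q-\epsilon'$ w.o.p., computed from $(1-2\iota)N$ of the sites. Noise is added where needed to match the signal strength. By (a), also $\ip ev^2\le q+\epsilon'$ w.o.p.

It remains to find the sign of $\ip ev$. For $\iota N$ further sites $j$, the variables $\sum_lY_{jl}e_l$ are conditionally i.i.d.\ copies of $\theta\ip ev x+g$. Since $\Px$ is not symmetric, $\E\sin(t(\theta\sqrt q\,x+g))\ne0$ for some $t$. By Hoeffding's inequality, the corresponding empirical mean determines the sign w.o.p. Take $c=\pm\sqrt q\,e$.

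(c) We may assume $|w|=1$. For $w'=c\pm\epsilon w$, part (a) gives w.o.p.
\[
q+\epsilon^2\ge\ov(w')\ge2\ip{w'}{v}-|w'|^2\ge q-4\epsilon^2\pm2\epsilon\ip{w}{v-c}.
\]
For the last assertion, take $w$ to be the difference of the centers.

(d) Suppose $b$ lies outside the ball. Let $b'$ be its projection and $e=(b-c)/|b-c|$. Then
\[
|v-b|^2-|v-b'|^2\ge2|b-b'|\,(3\epsilon-\ip{e}{v-c}),
\]
which is nonnegative w.o.p.\ by (c).
\end{proof}

\section{The interpolation method}\label{sec:interp}

Fix $\tau'\ge0$. The \emph{regret} of an estimator $b$ in $\M(n,\tau)$ is
\[
\reg_s(b)=\sup_{b'}\big(\E|v-b|^2-\E|v-b'|^2\big).
\]
Here $b'$ ranges over estimators of cost at most $s$ that also see an independent side observation $y'$ of strength $\tau'$. Only $\tau'=0$ is needed for Theorem~\ref{thm:sim}.

Fix a constant $K$, and write $\D$ for $(Y,y,y')$ together with all coins. Extend the side observation by the process $\xi_t=tv+\mathsf B_t$, $0\le t\le K$, where $\mathsf B$ is a Brownian motion. Suppose that we have estimators $b_t$ for $\M(n,\tau+t)$, with $|b_t|\le2B$ and cost at most $s_0$. Take a regular grid $(t_j)$ on $[0,K]$ with mesh of order $\zeta^2$. Given $\D$, let $\Q$ be the law of the process
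\begin{equation}\label{diffusion}
d\xi_t=\mathsf d_t\,dt+d\mathsf B_t,\qquad \mathsf d_t=b_{t_j}(Y,y+\xi_{t_j})\quad\text{for }t_j\le t<t_{j+1}.
\end{equation}
This law can be sampled without knowing $v$. The next lemma bounds the part of its relative entropy to the true law that a bounded computation can detect.

\begin{lemma}\label{lem:dv}
Let $S(\D,\xi_K)$ have cost at most $s$, with $|S|\le\log(1/\zeta)$. Then
\[
\E S-\E\log\E_\Q e^S\le\frac K2\sup_t\reg_{\Lambda(s+s_0)}(b_t)+\negl .
\]
\end{lemma}
\begin{proof}
Let $U_t$ be the conditional $\Q$-expectation of $e^S$ given the path up to time $t$. Inside a grid interval, $U_t$ is a Gaussian convolution in the variable $\xi_t$. The gradient $G_t=\nabla\log U_t$ satisfies $|G_t|\le\zeta^{-2}(t_{j+1}-t)^{-1/2}$. The process $U$ is a continuous $\Q$-martingale, and $dU_t=U_t\ip{G_t}{d\xi_t-\mathsf d_t\,dt}$. It\^o's formula under the true law gives
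\[
\E S-\E\log U_0=\int_0^K\E\Big[\ip{G_t}{v-\mathsf d_t}-\tfrac12|G_t|^2\Big]dt
=\frac12\int_0^K\E\big[|v-\mathsf d_t|^2-|v-\mathsf d_t-G_t|^2\big]dt .
\]
To justify this at the grid points, stop just before each of them and use the boundedness of $\log U$.

The last integrand is at most $9B^2$, so we may discard the times with $t_{j+1}-t\le\zeta^3$. At the other times, $G_t$ is a ratio of two averages over continuations of \eqref{diffusion}, with denominator at least $\zeta$. It is therefore computed to negligible error, w.o.p., at cost $\Lambda(s+s_0)$.

Project $\mathsf d_t+G_t$ onto the ball of radius $B$, which can only reduce its error. This competitor also uses the increment $\xi_t-\xi_{t_j}$. Replacing the increment by pure noise costs $O(\zeta)$ in total variation. Hence the integrand is at most $\reg_{\Lambda(s+s_0)}(b_{t_j})+\negl$.
\end{proof}

\section{The cavity method}

We now build an estimator for $\M(n,\tau)$ from estimators for slightly smaller systems. Bayes' rule at one site multiplies the squared error by $\mu_1$ in directions orthogonal to the center. It need not contract the error along the center. We cancel that component with a control variate built from $k$ other sites.

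The constants are chosen in this order: a number $\rho$ with $\mu_1<\rho^3<1$; a bounded Lipschitz function $\chi$; large $k$; large $K$; small $t_0$; small $\epsilon$. They depend only on $\Px$, $\lambda$ and $q$.

\subsection{The estimator}

Split the sites into a bounded number of groups of size at most $\iota N/2$, with $\iota$ from Lemma~\ref{lem:center}(b). Let $c^j$ be the $\epsilon$-center computed from the sites outside the group of $j$. Put
\[
h_j=\theta\sum_lY_{jl}c^j_l,\qquad u_j=\eta_1(h_j)/\sqrt N .
\]
In this section the $\eta$'s are taken at $Q=q$. Within a group, the pairs $(x_j^*,h_j)$ are conditionally i.i.d., with $h_j=\lambda\ip{c^j}{v}x_j^*+\sqrt{\lambda q}\,g_j$. Hoeffding's inequality and $\Gamma(q)=q$ show that $u$ is an $O(\epsilon)$-center.

Fix a site $i$ and a set $J$ of $k$ other sites, and remove $I=J\cup\{i\}$. The \emph{cavity system} has $n'=n-k-1$ sites. Let $\D$ be its data, $v$ its normalized spike, and $c$ its center from Lemma~\ref{lem:center}(b). The remaining variables are as follows.
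\begin{itemize}
\item The labels $a_j=x_j^*$, for $j\in I$.
\item The rows $r_j=\theta a_jv+g_j\in\R^{n'}$. We write $r=(r_j)_{j\in I}$.
\item The vector $z$ of the entries of $Y$ inside $I$ and the coordinates of $y,y'$ in $I$. We write $z^\circ$ for $z$ without the coordinates of $y'$.
\end{itemize}
We add an unobserved row $r_0=v+g_0$.

Put $\theta_0=1$ and $\theta_j=\theta a_j$. Then $\sum\theta_j^2\le A:=1+\lambda B^2(k+1)$, and we take $K\ge14A$. Given $a$ and $\xi_K$, draw the rows as Gaussian vectors with means $\theta_j\xi_K/K$ and covariances $(\delta_{jj'}-\theta_j\theta_{j'}/K)\,\mathrm{Id}$. If $\xi_K\sim\mathcal N(Kv,K\,\mathrm{Id})$, this reproduces their true law. Thus $(a,r_0,r,z)$ is obtained from $\xi_K$ through a kernel that does not involve $v$.

Suppose that we have estimators $b_t$ for $\M(n',\tau+t)$, $0\le t\le K$. By Lemma~\ref{lem:center}(d), we may assume $|b_t-c|\le3\epsilon$. Extend the law $\Q$ of \eqref{diffusion} by the kernel above. Define
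\begin{equation}\label{phi}
\phi=a_i+\chi(h_i)\Big(\ip{u}{r_0}-\frac{n'}{kN}\sum_{j\in J}\eta_1(h_j)a_j\Big),
\end{equation}
where $u$ is restricted to the cavity sites. Under the true law, averaging over $g_0$ and over all choices of $J$ makes the bracket vanish exactly. So the average of $\phi$ is $a_i$.

In \eqref{phi} we replace $u$, and $c^j$ for $j\in I$, by their projections onto a ball of radius $O(\epsilon)$ about $c$. By Lemma~\ref{lem:center}(c), the radius can be chosen so that w.o.p.\ this changes nothing. The new estimator is
\begin{equation}\label{est}
b_i=\frac{1}{\sqrt N}\operatorname{clip}_{[-B,B]}\Big(\operatorname*{avg}_J\ \E_\Q[\phi\mid r,z^\circ]\Big).
\end{equation}

\paragraph{Computation.}
Given $a$, the density $\vartheta$ of $z$ with respect to pure noise satisfies
\[
\|\vartheta^{\pm1}-1\|_p=O\big(\sqrt{(1+\tau+\tau')/N}\big)\qquad\text{for every }p .
\]
Consider the base law in which $\xi$ has no drift and $z$ is pure noise. Under it, the unobserved variables are easily sampled given $(r,z)$: the labels follow the prior, and the rest is Gaussian. The density of $\Q$ is $\vartheta$ times an explicit Girsanov weight with bounded drift. It has bounded moments of every positive and negative order, uniformly in $\D$. The same is true of the density of the true law given $v$.

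Importance sampling with $\Lambda$ samples therefore computes the conditional expectations used here, to any prescribed power of $\zeta$ in both error and failure probability. This holds under each of these laws. It also samples $a$ given $(r,z)$ under $\Q$, with negligible error in total variation. Since $\phi$ has bounded exponential moments of every order, estimates may be truncated at $\log(1/\zeta)$. All these errors are absorbed in $\negl$.

\subsection{A local inequality}

\begin{lemma}\label{lem:local}
The constants can be chosen so that the following holds for large $N$ and every value of $\D$. Let $T(r,z)$ be any function with $|T|\le2B$. Put
\[
\widehat\phi=\E_\Q[\phi\mid r,z],\qquad t^2=\E_\Q T^2,\qquad F(\xi_K)=\E\big[2T(\phi-\widehat\phi)-\rho T^2\mid\xi_K\big].
\]
If $t\le t_0$, then $\E_\Q e^{\kappa F}\le1$, where $\kappa=K/(2\rho)$.
\end{lemma}
\begin{proof}
Let $\G$ be the law in which $\xi$ has constant drift $c$ and $z$ is pure noise. Under $\G$ we have $r_j=\theta_jc+g_j$, with independent standard Gaussian vectors $g_j$. Norms in this proof refer to $\G$. Put $\bar h_j=\theta\ip{r_j}{c}$ and
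\[
\phi_0=a_i+\chi(\bar h_i)\Big(\ip{c}{r_0}-\frac1k\sum_{j\in J}\eta_1(\bar h_j)a_j\Big),\qquad \widehat\phi_0=\E_\G[\phi_0\mid r].
\]

\emph{Linear response.} For a unit vector $e$, let
\[
s_e=\sum_{j\in I\cup\{0\}}\theta_j\ip{g_j}{e},\qquad \psi_e=\operatorname{Cov}_\G(\phi_0,s_e\mid r).
\]
Suppose first that $q>0$, and let $e^\perp$ be the component of $e$ orthogonal to $c$. We have
\[
\pi_j:=\operatorname{Cov}_\G\big(a_j,\theta a_j\ip{g_j}{e}\mid r\big)=\theta\eta_2(\bar h_j)\ip{r_j}{e^\perp}+\ip ce\,\varpi(\bar h_j),
\qquad \varpi(h)=\frac{h\eta_2}{q}-\lambda\eta_* .
\]
Since the labels and $g_0$ are independent given $r$,
\[
\psi_e=\pi_i+\chi(\bar h_i)\Big(\ip ce-\frac1k\sum_{j\in J}\eta_1(\bar h_j)\pi_j\Big).
\]
Gaussian integration by parts gives $\E[hf(h)]=\lambda q\,\E[\eta_1f+f']$. Therefore
\[
\E[\eta_1\varpi]=\lambda\E[\eta_1^2\eta_2+\eta_2^2+\eta_1\eta_3-\eta_1\eta_*]=\mu_2 .
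\]
The bracket in $\psi_e$ is thus $(1-\mu_2)\ip ce+O(k^{-1/2})$ in $L^4$, uniformly in $e$. Choose $\chi$ close to $-\varpi/(1-\mu_2)$ in $L^4$, and then $k$ large. This makes $\psi_e$ as close as we wish in $L^4$ to $\theta\eta_2(\bar h_i)\ip{r_i}{e^\perp}$, whose second moment is at most $\mu_1$. If $q=0$, take $\chi=0$, so that $\psi_e=\theta\eta_2\ip{r_i}{e}$. In both cases there is $p\in(7/4,2)$, with conjugate exponent $p'$, such that
\begin{equation}\label{response}
\sup_e\|\psi_e\|_{p'}^2<\rho^3 .
\end{equation}
The margin does not depend on $N$, $\D$ or $K$.

\emph{Smoothing.} Let $\mathcal Kf=\E_\G[f\mid\xi_K]$. Given $a$, the standard Gaussian vector $(\xi_K-Kc)/\sqrt K$ depends on the rows only through $\sum_j\theta_jg_j$, with correlation at most $\sqrt{A/K}$. So $\mathcal K$ is an average of conditional expectations followed by Ornstein--Uhlenbeck operators $U_\varrho$ with $\varrho^2\le A/K$.

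Nelson's (1973) inequality states that $U_\varrho$ contracts $L^{p_1}$ into $L^{p_2}$ when $\varrho^2\le(p_1-1)/(p_2-1)$. It gives $\|\mathcal Kf\|_8\le\|f\|_{3/2}$. Writing $U_\varrho=U_{\sqrt2\varrho}U_{1/\sqrt2}$, we also see that the part of $\mathcal Kf$ of Hermite degree at least two has $L^2$ norm at most $(2A/K)\|f\|_{3/2}$.

Apply this to $f_0=2T(\phi_0-\widehat\phi_0)$, which has mean zero. The coefficient of degree one of $\mathcal Kf_0$ in direction $e$ is
\[
K^{-1/2}\E_\G[f_0s_e]=2K^{-1/2}\E_\G[T\psi_e].
\]
Moreover $\|f_0\|_{3/2}=O(\|T\|_p)$, with a constant independent of $K$. By \eqref{response}, for large $K$,
\begin{equation}\label{main}
\|\mathcal Kf_0\|_2^2\le\frac{4\rho^3}{K}\|T\|_p^2 .
\end{equation}

\emph{Return to $\Q$.} Now $K$ is fixed. Write $o(1)$ for quantities that vanish as $\epsilon,t_0\to0$ and $N\to\infty$. Since $|\mathsf d_t-c|\le3\epsilon$, the density $d\Q/d\G$ and its inverse are $1+o(1)$ in every $L^{p_1}$. H\"older's inequality gives $\|T\|_p\le(1+o(1))t$. As $T$ is bounded, it follows that $\|T^2\|_{3/2}=O(t^{7/6})$.

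The vector $c^j$ does not depend on row $j$ and is within $O(\epsilon)$ of $c$. Hence $h_j-\bar h_j=o(1)$ in every $L^{p_1}$. Likewise $u$ does not depend on $g_0$, so $\ip{u-c}{r_0}=o(1)$. Thus $\phi-\phi_0$ and $\widehat\phi-\widehat\phi_0$ are $o(1)$ in every $L^{p_1}$. By H\"older's inequality again,
\[
\big\|\vartheta\big(2T(\phi-\widehat\phi)-\rho T^2\big)-f_0\big\|_{3/2}=o(1)\,t,\qquad\text{so}\qquad\|F-\mathcal Kf_0\|_8=o(1)\,t .
\]
Together with \eqref{main}, this gives
\[
\E_\Q F=-\rho t^2,\qquad \E_\Q F^2\le\Big(\frac{4\rho^3}{K}+o(1)\Big)t^2,\qquad \E_\Q F^6=O(t^6).
\]
By Jensen's inequality, $F$ inherits bounded exponential moments from $\phi$. Using $e^s\le1+s+s^2/2+|s|^3e^{|s|}$, we obtain
\[
\E_\Q e^{\kappa F}\le1-\kappa\big(\rho-\rho^2-o(1)\big)t^2\le1. \qedhere
\]
\end{proof}

\subsection{Contraction of the regret}

\begin{proposition}\label{prop:contract}
Let $s$ and $s_0$ be efficient cost bounds. Suppose that the centers and the estimators $b_t$ have cost at most $s_0$, and that $\reg_{\Lambda(s+s_0)}(b_t)\le\delta$ for all $t$. Then the estimator \eqref{est} has cost at most $\Lambda s_0$, and
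\[
\reg_s(b)\le\rho\delta+O(\tau'/N)+\negl .
\]
\end{proposition}
\begin{proof}
Let $b'$ be a competitor. We may assume $|b_i'|\le B/\sqrt N$. Put $T=\sqrt N(b_i'-b_i)$. It suffices to bound, for each $i$, the gain $\E[2T(a_i-\sqrt Nb_i)-T^2]$.

With $T$ held fixed, removing the clipping from $b_i$ can only increase this expression. The average of $\phi$ over $g_0$ and $J$ is $a_i$, and $T$ depends on neither. So the gain is at most
\[
\operatorname*{avg}_J\ \E\big[2T(\phi-\E_\Q[\phi\mid r,z^\circ])-T^2\big]+\negl .
\]
The likelihood ratio of the coordinates of $y'$ in $I$ is $1+O(\sqrt{\tau'/N})$ in every $L^p$. Hence $\E(\widehat\phi-\E_\Q[\phi\mid r,z^\circ])^2=O(\tau'/N)$. We spend $(1-\rho)T^2$ on this difference. It remains to prove, for each $J$, that $\E F\le\rho\delta+\negl$.

Estimating $t$ by sampling gives an event $\mathcal E$, computable from $\D$, such that w.o.p.\ $t\le t_0$ on $\mathcal E$ and $t\ge t_0/2$ on $\mathcal E^c$.

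Apply Lemma~\ref{lem:dv} to an approximation of $\kappa F1_{\mathcal E}$, with error and failure probability $\zeta^2$, truncated at $\pm\log(1/\zeta)$. By Lemma~\ref{lem:local}, the logarithmic term is at most $\negl$. Therefore
\[
\E[F1_{\mathcal E}]\le\frac{K\delta}{2\kappa}+\negl=\rho\delta+\negl .
\]

On $\mathcal E^c$ we use the hardness assumption. Define
\[
w_\upsilon=\E_g\big[g\,F\big(\xi_\upsilon+(K-\upsilon)c+\sqrt{K-\upsilon}\,g\big)\big],\qquad 0\le\upsilon<K .
\]
It\^o's formula gives
\[
\E[F\mid\D,v]-\E_\G F=\int_0^K\E\big[\ip{w_\upsilon}{v-c}\mid\D,v\big]\frac{d\upsilon}{\sqrt{K-\upsilon}} .
\]
Up to negligible error, $w_\upsilon$ is efficiently computable from $\D$ and the side observation $\xi_\upsilon$. Its second moment given $(\D,v)$ is bounded. So Lemma~\ref{lem:center}(c) bounds the expectation of the integral on $\mathcal E^c$ by $O(\epsilon)\P(\mathcal E^c)+\negl$. Also $\E_\G F=\E_\Q F+O(\epsilon)=-\rho t^2+O(\epsilon)$. Thus
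\[
\E[F1_{\mathcal E^c}]\le\big(-\rho t_0^2/4+O(\epsilon)\big)\P(\mathcal E^c)+\negl\le\negl,
\]
since $\epsilon$ is chosen after $t_0$.
\end{proof}

\begin{corollary}\label{cor:mean}
Each model $\M(n,\tau)$ has an estimator $b$, not depending on $\tau'$, such that
\[
\reg_s(b)\le O(\tau'/N)+\negl
\]
for every efficient cost bound $s$. It performs quasi-polynomially many operations and calls to one estimator as in (i).
\end{corollary}
\begin{proof}
The zero estimator has regret at most $B^2$. Start from it and iterate Proposition~\ref{prop:contract} for $d=\lceil\log(1/\zeta)\rceil$ levels. This removes at most $(k+1)d$ sites and adds strength at most $Kd$. The costs of the estimators and of the competitors grow by factors $\Lambda^{O(d)}$, which are quasi-polynomial. So Lemma~\ref{lem:center} applies uniformly at all levels. The additive errors form a geometric series, and $\rho^dB^2$ is negligible.
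\end{proof}

\subsection{Proof of Theorem~\ref{thm:sim}}

First consider one site $i$ in $\M(n,\tau)$. Remove only that site, and build $\Q$ from the estimators of Corollary~\ref{cor:mean}, with $\tau'=0$. Output a sample of $a_i$ from $\Q(\cdot\mid r,z)$.

Given an efficient test $T$, put
\[
F(\xi_K)=\E\big[T(\D,r,z,a_i)-\E_\Q[T\mid r,z]\ \big|\ \xi_K\big].
\]
The advantage of the test is $|\E F|$. We have $|F|\le1$ and $\E_\Q F=0$, so $\log\E_\Q e^{\upsilon F}\le\upsilon^2/2$. Lemma~\ref{lem:dv} gives $\upsilon\,\E F\le\upsilon^2/2+\negl$ for $|\upsilon|\le1$. Taking $\upsilon=\E F$ shows that the advantage is negligible.

Now suppose that the labels of a set $I_0$ are given. The sum $\theta\sum_{j\in I_0}a_jr_j$ is a side observation of strength $\tau=\lambda\sum_{j\in I_0}a_j^2$ for the other sites. Given this sum and the labels, all entries of $Y$ that meet $I_0$ can be sampled without further knowledge of the spike. The conditional problem is therefore $\M(N-|I_0|,\tau)$.

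Let $\Sim$ generate the labels in $I$ one at a time, treating those already generated as true. Consider the hybrids in which the first $j$ labels are true and the rest are generated. By the one-site bound, consecutive hybrids have negligible distinguishing advantage. The sum of $|I|$ such terms is less than $e^{-(\log N)^\ell}$ for large $N$. The same proof applies to $\M(n,0)$. \qed

\section{Proof of Theorem~\ref{thm:fs}}\label{sec:fs}

In this section we omit errors and exceptional probabilities that are smaller than every power of $N^{-1}$. All efficient statistics used have moments bounded by powers of $N$. We write $\|\cdot\|$ for the $L^2$ norm.

Call an efficient $A$ a \emph{predictor} of a bounded random tensor $Z$ if $\E\ip{T}{Z-A}=0$ for every efficient $T$. Equivalently, $A$ minimizes the mean squared error among efficient estimators. Predictors are unique in $L^2$ and may be taken bounded. Theorem~\ref{thm:sim} provides predictors of $v$ and $vv^\top$, by averaging samples. We make them exchangeable by relabeling the sites at random.

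In the system of the first $N-1$ sites, let $b$ be the predictor of $v$. Put
\[
\sigma=v-b,\qquad Q=|b|^2,\qquad X=\ip b\sigma,
\]
and let $C$ be a symmetric predictor of $\sigma\sigma^\top$. A superscript $+$ denotes the same objects for all $N$ sites. We will show that $N\E|C|^2$, $N\E X^2$ and $N\E(Q-q)^2$ tend to $\alpha$, $\beta$ and $\gamma$.

\subsection{Preliminary bounds}

By Lemma~\ref{lem:center}(d) and uniqueness, $b$ lies within $4\epsilon$ of an $\epsilon$-center, for every $\epsilon$. Hence $Q=q+o(1)$ and $X=o(1)$. Also $|\ip w\sigma|\le o(1)|w|$ for every efficient $w$, even one that uses a side observation.

The last bound extends to efficient tensors:
\begin{equation}\label{leg}
|T[\sigma,\cdot]|\le o(1)|T| .
\end{equation}
Indeed, contract all indices but the first with a standard Gaussian tensor. With conditional probability at least $1/4$, the resulting vector $w$ satisfies $|w|\le4|T|$ and $|\ip w\sigma|\ge|T[\sigma,\cdot]|$. Testing the predictor $C$ against $C1_{\{|C|>\epsilon\}}$ and using \eqref{leg} shows that $|C|=o(1)$.

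\begin{lemma}\label{lem:tensor}
Let $T$ be an efficient tensor of order $l$. Then $\E\,T[\sigma^{\otimes l}]$ vanishes for $l=1$. It is $O(N^{-1/2})\|T\|$ for $l=2$, and it is $o(N^{-1/2})\|T\|$ uniformly for $3\le l\le\log N$. In particular $\E|C|^2=O(1/N)$.
\end{lemma}
\begin{proof}
The case $l=1$ is the definition of $b$. Fix $L\ge4$. From side observations of total strength $(l-1)L$, form $\sigma_j=\sigma+g_j/\sqrt L$ for $j<l$. Put $w=T[\sigma_1,\dots,\sigma_{l-1},\cdot]$, so that $\E\ip w\sigma=\E\,T[\sigma^{\otimes l}]$. By \eqref{leg}, each contraction multiplies the second moment by at most $2/L$.

Apply Corollary~\ref{cor:mean} to the competitors $b+\upsilon w$ and optimize over $\upsilon$. This gives
\[
|\E\ip w\sigma|\le O\big(\sqrt{lL/N}\big)\,(2/L)^{(l-1)/2}\,\|T\| .
\]
For $l\ge3$ the right side is $O((LN)^{-1/2})\|T\|$, and $L$ is arbitrary. For the last assertion, take $T=C$.
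\end{proof}

Let $a=x_N^*$, and let $r=\theta av+g$ be the last row. Write $\E_0$ and $\|\cdot\|_0$ for the law in which $r=\theta ab+g$ instead. Put $H(g)=g^\top Cg-\operatorname{tr}C$.

The density of the true law with respect to this one is $\sum_l(\theta a)^l\mathrm{He}_l(g)[\sigma^{\otimes l}]/l!$, where $\mathrm{He}_l$ is the Hermite tensor. For an efficient $f(a,r)$, the coefficient $\E_{a,g}[(\theta a)^lf\,\mathrm{He}_l(g)]/l!$ has $L^2$ norm at most $(\theta B)^l\|f\|_0/\sqrt{l!}$. These coefficients can be computed by sampling for $l\le\log N$, and the remaining terms can be omitted. Lemma~\ref{lem:tensor} gives, for scalar and vector $f$ respectively,
\begin{align}
\E f&=\E_0f+\tfrac\lambda2\E_0[a^2fH(g)]+o(N^{-1/2})\|f\|_0,\label{e1}\\
\E\ip f\sigma&=\theta\,\E_0[a\ip{f}{Cg}]+o(N^{-1/2})\|f\|_0 .\label{e2}
\end{align}
In particular,
\begin{equation}\label{e3}
\E f-\E_0f=O(N^{-1/2})\|f\|_0 .
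\end{equation}

\subsection{Adding one site}

As random variables, the $\eta$'s are now evaluated at $Q$ and at
\[
h=\theta\ip rb=\lambda a(Q+X)+\theta\ip gb .
\]
Let $m=\sqrt N\,b_N^+$. Let $\Delta$ be the vector of the first $N-1$ coordinates of $b^+$, minus $b$. Let $w=\sqrt N(C^+_{Nj})_{j<N}$, which predicts $(a-m)\sigma$. Finally, put
\[
s^2=N^{-1}+\E X^2+\E(Q-q)^2 .
\]
We have $|\Delta|=o(1)$ by Lemma~\ref{lem:center}(c). Since $\E|Cb|^2=\E[\ip{Cb}{\sigma}X]$, inequality \eqref{leg} gives
\begin{equation}\label{Cb}
\|Cb\|+\|C\sigma\|=o(s).
\end{equation}

\begin{lemma}\label{lem:lin}
Under the true law, with errors measured in $L^2$,
\[
m-\eta_1=\tfrac\lambda2\eta_*H(g)+o(s),\qquad \Delta=\theta\eta_1Cg+o(s),\qquad w=\theta\eta_2Cg+o(s).
\]
The left sides all have norm $O(N^{-1/2})$.
\end{lemma}
\begin{proof}
In the full system, the targets $a-\eta_1$, $\sigma$ and $(a-\eta_1)\sigma$ have the bounded predictors $m-\eta_1$, $\Delta$ and $w+(m-\eta_1)\Delta$. Let $A$ be one of these. By \eqref{e1} and \eqref{e2}, every efficient function $T$ of the data satisfies
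\[
\E\ip TA=\E_0\ip{T}{A_1}+o(N^{-1/2})\|T\|_0 .
\]
Here $A_1$ is the conditional $\E_0$-expectation, given the data, of $\frac\lambda2(a-\eta_1)a^2H(g)$, $\theta aCg$ or $\theta(a-\eta_1)aCg$, respectively. Note that $\E_0|A_1|^2=O(1/N)$ and $\E_0|A_1|^4=o(1/N)$.

Take $T=A$, and apply \eqref{e3} to $|A|^2$. Since $A$ is bounded, we get $\|A\|_0^2=O(N^{-1/2})\|A\|_0$. So both $\|A\|_0$ and $\|A\|$ are $O(N^{-1/2})$.

Next take $T=A-A_1$. By \eqref{e3},
\[
\E|T|^2=(\E_0-\E)\ip{T}{A_1}+o(1/N)=O(N^{-1/2})\,\|\ip{T}{A_1}\|_0+o(1/N).
\]
Splitting according to whether $|A_1|\le\epsilon$ gives $\E_0|T|^2|A_1|^2\le O(\epsilon^2/N)+O_\epsilon(\E_0|A_1|^4)$. Hence $\|A-A_1\|=o(N^{-1/2})$.

Under the true law, \eqref{Cb} lets us replace $r-\theta a'b$ by the true noise $g$ inside $A_1$, for every value $a'$ of the label, at a cost $o(s)$. Finally, $\|(m-\eta_1)\Delta\|=o(N^{-1/2})$.
\end{proof}

For a function $f(h)$ with bounded derivatives, Gaussian integration by parts gives
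\begin{equation}\label{stein}
\begin{gathered}
\E_g[fH]=O(|Cb|),\qquad \E_g\big[f|Cg|^2\big]=|C|^2\,\E_gf+O(|Cb|^2),\\
\E_g[fH^2]=2|C|^2\,\E_gf+O(|Cb|^2).
\end{gathered}
\end{equation}
We also have the exact identities
\begin{equation}\label{incr}
\begin{aligned}
X^+&=X+\ip\Delta\sigma-\ip b\Delta-|\Delta|^2+m(a-m)/N,\\
Q^+&=Q+2\ip b\Delta+|\Delta|^2+m^2/N .
\end{aligned}
\end{equation}
By Lemma~\ref{lem:lin} and \eqref{Cb}, they imply $\|X^+-X\|+\|Q^+-Q\|=o(s)$.

\subsection{Cavity computations for the second moments}

The entry $NC^+_{NN}$ predicts $(a-m)^2$, so it equals $\eta_2+o(1)$ in $L^2$ by \eqref{e3}. Exchangeability, Lemma~\ref{lem:lin} and \eqref{stein} give
\begin{equation}\label{eqa}
N\E|C^+|^2=N\E|w|^2+\E(NC^+_{NN})^2=\mu_1N\E|C|^2+\E\eta_2^2+o(Ns^2).
\end{equation}

Next, $\E(X^+)^2=\E[m(a-m)X^+]$ by exchangeability. Insert \eqref{incr}. The terms $\ip b\Delta$ and $|\Delta|^2$ are efficient, so they contribute nothing. We are left with
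\[
\E(X^+)^2=\E[m(a-m)X]+\E[m\ip\Delta w]+\E[m^2(a-m)^2]/N .
\]
In the first term, $m$ may be replaced by $\eta_1$ at a cost $o(s^2)$, by Lemma~\ref{lem:lin} and the first formula of \eqref{stein}. As a function of $(Q,X)$, the average $\E_{a,g}[\eta_1(a-\eta_1)]$ vanishes at $X=0$. Its derivative in $X$ at $(q,0)$ is $\lambda\E[a\eta_2(a-2\eta_1)]=\mu_2$. Hence
\begin{equation}\label{eqb}
(1-\mu_2)\E X^2=\E[\eta_1^2\eta_2]\big(\lambda\E|C|^2+N^{-1}\big)+o(s^2).
\end{equation}

Similarly, $\E(Q^+-q)^2=\E[(m^2-q)(Q^+-q)]$. Since $\ip b\Delta$ predicts $X$ in the full system, this equals
\[
\E\big[(m^2-q)(Q-q+2X)\big]+\E\big[(m^2-q)(|\Delta|^2+m^2/N)\big].
\]
Again $m$ may be replaced by $\eta_1$. We have $\E[X(Q-q)]=0$ and
\[
\E_{a,g}\eta_1^2-q=\mu_1(Q-q)+2\lambda\E[\eta_1^2\eta_2]X+o(|Q-q|+|X|).
\]
Therefore
\begin{equation}\label{eqc}
(1-\mu_1)\E(Q-q)^2=4\lambda\E[\eta_1^2\eta_2]\,\E X^2+(\E\eta_1^4-q^2)\big(\lambda\E|C|^2+N^{-1}\big)+o(s^2).
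\end{equation}

Since $\mu_2\le\mu_1<1$ and $\E|C|^2=O(1/N)$, equations \eqref{eqb} and \eqref{eqc} give $s^2=O(1/N)$. The same argument applies after removing any fixed number of sites. Iterating \eqref{eqa} then yields $N\E|C|^2\to\alpha$. As $1+\lambda\alpha=1/(1-\mu_1)$, we conclude that
\[
N\E X^2\to\beta,\qquad N\E(Q-q)^2\to\gamma .
\]
The same three limits hold for the full system.

\subsection{The mean overlap}

Since $m$ predicts $a$,
\[
\E Q^+=\E m^2=\E\,\Phi(Q,X)+\E(m-\eta_1)^2,\qquad \Phi(Q,X)=\E_{a,g}[2a\eta_1-\eta_1^2].
\]
Lemma~\ref{lem:lin} and \eqref{stein} give $N\E(m-\eta_1)^2\to\frac12\lambda^2\alpha\,\E\eta_*^2$.

We expand $\Phi$ to second order. First, $\Phi(Q,0)=\Gamma(Q)$. The term $\partial_X\Phi(Q,0)X$ has mean zero, because its coefficient is efficient. Finally,
\[
\partial_X^2\Phi(q,0)=2\lambda^2\E\big[a^2\big(\eta_3(a-\eta_1)-\eta_2^2\big)\big]=2\lambda^2\E[\eta_3\eta_*-\eta_2^3-\eta_1^2\eta_2^2].
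\]
The remainders are $o(s^2)$, so
\[
N\E(Q^+-q)=\mu_1N\E(Q-q)+\tfrac12\Gamma''(q)\gamma+\tfrac12\partial_X^2\Phi(q,0)\beta+\tfrac12\lambda^2\alpha\,\E\eta_*^2+o(1).
\]
On the other hand, $\E\ip b\Delta=0$, and \eqref{incr} gives
\[
N\E(Q^+-Q)\to q(1+\lambda\alpha)=\frac{q}{1-\mu_1}.
\]
Solving these two relations and using \eqref{Gamma} yields $N\E(Q^+-q)\to\omega$.

The predictor of $x^*$ is $\sqrt N\,b^+$, and its error is $N(\E x^2-\E Q^+)$. This proves the first formula. In the full system, the predictor of $vv^\top$ is $b^+b^{+\top}+C^+$. Its second moment is
\[
\E(Q^+)^2+2\E(X^+)^2+\E|C^+|^2=q^2+\frac{2q\omega+\gamma+2\beta+\alpha+o(1)}{N}.
\]
Subtracting this from $\E|v|^4=(\E x^2)^2+\operatorname{Var}(x^2)/N$ proves the second. \qed

\appendix
\section{Appendix}

We prove Lemma~\ref{lem:amp}. Put $N'=\lceil(1+\iota)N\rceil$. The new estimator runs the old one on random noisy submatrices, and then selects one of the outputs. Constants may depend on $\iota$, $\lambda$ and $B$.

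\paragraph{Subsampling the spike.}
Let $\mathcal A$ be the set of spikes for which the conditional probability of success is at least $e^{-H}/2$. Its measure $\pi$ is at least $e^{-2H}$. Read an i.i.d.\ sequence $x_1,x_2,\dots$ from $\Px$. Accept each entry with probability $1-\varkappa$, where $\varkappa=\iota/8$, until a vector $\widetilde x$ of $N$ entries has been accepted.

Let $D$ be a large multiple of $H$. Let $\mathcal G$ be the event that at most $N'$ entries are read and that $\widetilde x$ is within Hamming distance $D$ of $\mathcal A$. We claim that
\begin{equation}\label{claim}
\mathcal B:=\{\P(\mathcal G\mid x_1,\dots,x_{N'})\le e^{-2D}\}\quad\text{has probability }O(e^{-H}).
\end{equation}

Let $z$ have law $\Px^{\otimes N}(\cdot\mid\mathcal A)$. Let $f_t$ be the density of $z_t$ given the earlier coordinates, with respect to $\Px$. Put $e_t=1-\int\sqrt{f_t}=\frac12\int(\sqrt{f_t}-1)^2$. The product $\prod_tf_t(z_t)^{-1/2}(1-e_t)^{-1}$ has mean one, and $\prod_tf_t(z_t)=1/\pi$. So $\E\exp(\sum e_t)\le e^H$, and $\sum e_t\le2H$ outside an event of probability $e^{-H}$.

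Let $\bar f_t$ be $f_t$ clipped to $[1-\varkappa,1+\varkappa]$. A pointwise comparison with $(\sqrt{f_t}-1)^2$ gives
\[
\int(\bar f_t-1)^2=O(e_t),\qquad\int|f_t-\bar f_t|=O(e_t).
\]
Define a tilted procedure. In round $t$, accept an entry $x$ with probability $(1-\varkappa)\bar f_t(x)$. Then draw $z_t$ with density $f_t$, maximally coupled with the accepted entry. The two differ with conditional probability $O(e_t)$. The sequence $(x_j)$ is still i.i.d., and $z\in\mathcal A$.

Let $L_t$ be the likelihood ratio of the decisions in round $t$, tilted against original. Summing a geometric series, its conditional mean under the tilted law is $p_t/(p_t-d_t)$, where
\[
p_t=(1-\varkappa)\int\bar f_t^2\ge(1-\varkappa)^3,\qquad d_t=\frac{1-\varkappa}{\varkappa}\int(\bar f_t-1)^2\le\min(\varkappa,O(e_t)).
\]
This mean is $e^{O(e_t)}$. The conditional exponential moment of the indicator of a mismatch is also $e^{O(e_t)}$. Apply Markov's inequality to the two resulting supermartingales. Outside an event of tilted probability $O(e^{-H})$, both $\sum\log L_t$ and the number of mismatches are at most $D$.

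Every acceptance probability is at least $(1-\varkappa)^2$, so more than $N'$ entries are read only with exponentially small probability. The event $\mathcal B$ has the same probability under both laws. Changing measure gives
\[
\P(\mathcal B)\le O(e^{-H})+e^D\,\P(\mathcal B\cap\mathcal G)\le O(e^{-H})+e^{-D},
\]
which proves \eqref{claim}.

Suppose that $\widetilde x$ is within Hamming distance $D$ of some $z\in\mathcal A$. The mean matrices of these two spikes are at squared distance at most $4\lambda B^4D$. By Cauchy--Schwarz, on an input with spike $\widetilde x$ the estimator has overlap at least $s$ with $z$, with probability $e^{-O(H)}$. Its overlaps with $z$ and $\widetilde x$ differ by $O(\sqrt{D/N})$. Padding with zeros gives overlap at least $s/(1+\iota)-o(1)$ with the full spike.

\paragraph{Resampling the noise.}
Rotate the input with an independent Gaussian matrix. This produces conditionally independent matrices $Y_1$ and $Y_2$, with signal-to-noise ratios $(1+\iota)^3\lambda$ and $\iota(1+\iota)^3\lambda$. One \emph{trial} applies the subsampling procedure to $\varrho Y_1+\sqrt{1-\varrho^2}\,Z$, with fresh Gaussian $Z$. Here $\varrho$ makes the signal strength per entry equal to $\lambda/N$, so $\varrho^2\le1/(1+\iota)$.

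Fix a spike outside $\mathcal B$. Let $f$ be the success probability of a trial, as a function of the noise in the matrix that it receives. We have shown that $\E f\ge e^{-O(H)}$. The success probability given $Y_1$ is $U_\varrho f$.

Borell's (1982) reverse hypercontractive inequality states that $\|U_\varrho f\|_{p_2}\ge\|f\|_{p_1}$ for $f\ge0$, whenever $p_2\le p_1<1$ and $\varrho^2\le(1-p_1)/(1-p_2)$. Take $p_1=-p_2=\iota/3$. As $0\le f\le1$, we get $\E(U_\varrho f)^{-\iota/3}\le1/\E f$. By Markov's inequality, $U_\varrho f\ge e^{-O(H)}$ outside an event of probability $e^{-H}$. Thus $e^{O(H)}$ trials contain a success with probability $1-O(e^{-H})$.

\paragraph{Selection.}
For a unit vector $w$ computed from $Y_1$, the statistic $w^\top Y_2w$ is a fixed positive multiple of $\sqrt{N'}\,(\ov(w)+O(1/N))$, plus a Gaussian of variance at most $2$. Choose the normalized output that maximizes this statistic. By a union bound, its overlap is within $O(\sqrt{H/N})$ of the best one, with probability at least $1-e^{-H}$. \qed

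\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Barbier, J., Dia, M., Macris, N., Krzakala, F., Lesieur, T. and Zdeborov\'a, L. (2016). Mutual information for symmetric rank-one matrix estimation: A proof of the replica formula. arXiv:1606.04142.
\item Borell, C. (1982). Positivity improving operators and hypercontractivity. \emph{Math. Z.} 180.
\item El Alaoui, A., Krzakala, F. and Jordan, M. I. (2017). Finite size corrections and likelihood ratio fluctuations in the spiked Wigner model. arXiv:1710.02903.
\item El Alaoui, A., Krzakala, F. and Jordan, M. I. (2020). Fundamental limits of detection in the spiked Wigner model. \emph{Ann. Statist.} 48.
\item El Alaoui, A., Montanari, A. and Sellke, M. (2022). Sampling from the Sherrington--Kirkpatrick Gibbs measure via algorithmic stochastic localization. \emph{FOCS}.
\item Fu, D., Jones, C., Sohn, Y. and Wein, A. S. (2026). Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.
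\item Guo, D., Wu, Y., Shamai, S. and Verd\'u, S. (2011). Estimation in Gaussian noise: Properties of the minimum mean-square error. \emph{IEEE Trans. Inform. Theory} 57.
\item Hirahara, S. and Shimizu, N. (2024). Planted clique conjectures are equivalent. \emph{STOC}.
\item Hopkins, S. B. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: Community detection and related problems. \emph{FOCS}.
\item Jetchev, D. and Pietrzak, K. (2014). How to fake auxiliary input. \emph{TCC}.
\item Lelarge, M. and Miolane, L. (2019). Fundamental limits of symmetric low-rank matrix estimation. \emph{Probab. Theory Related Fields} 173.
\item Lesieur, T., Krzakala, F. and Zdeborov\'a, L. (2017). Constrained low-rank matrix estimation: Phase transitions, approximate message passing and applications. \emph{J. Stat. Mech.}
\item Li, Z. (2026a). Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988.
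\item Li, Z. (2026b). Sampling in the replica symmetric regime: From $\mathbb Z_2$ synchronization to Sherrington--Kirkpatrick model. arXiv:2610.08199.
\item Moitra, A. and Wein, A. S. (2023). Precise error rates for computationally efficient testing. arXiv:2311.00289.
\item Montanari, A. and Venkataramanan, R. (2021). Estimation of low-rank matrices via approximate message passing. \emph{Ann. Statist.} 49.
\item Montanari, A. and Wein, A. S. (2022). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.
\item Montanari, A. and Wu, Y. (2023). Posterior sampling in high dimension via diffusion processes. arXiv:2304.11449.
\item Nagda, A. and Raghavendra, P. (2025). On optimal distinguishers for planted clique. arXiv:2505.01990.
\item Nagda, A. and Wein, A. S. (2026). From weak to strong testing in Gaussian models. arXiv:2609.36050.
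\item Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12.
\item Talagrand, M. (2011). \emph{Mean Field Models for Spin Glasses, Volume I}. Springer.
\item Trevisan, L., Tulsiani, M. and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{CCC}.
\item Weitz, D. (2006). Counting independent sets up to the tree threshold. \emph{STOC}.
\end{list}

\end{document}
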